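\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\PAL}{\mathsf{PAL}}
\newcommand{\OPAL}{\mathsf{OPAL}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\Ann}{\mathsf{Ann}}
\newcommand{\Rtr}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pow}[1]{\mathfrak{P}(#1)}
\newcommand{\pd}[1]{\langle#1\rangle}
\newcommand{\ext}[2]{[\![#1]\!]_{#2}}
\newcommand{\adm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1:}\;}

\begin{document}
\title{Admissibility Is Undecidable in Single-Agent Public Announcement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility in Public Announcement Logic}
\institute{}
\maketitle

\begin{abstract}
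Public Announcement Logic (PAL) with one agent has the same expressive power and the same complexity as S5, and it has recently been given a deep inference system. We ask whether one can decide if a further rule, with a proviso requiring some formula to be a theorem, is admissible in this system. The answer is negative, and the reason lies in the composition of announcements. We show that a finite semigroup embeds into the semigroup of announcements if and only if it is $\Rtr$-trivial. We deduce that admissibility is $\Pi^0_1$-complete, already for a fixed proviso and for rules with one metavariable, no atoms, and no epistemic modalities. In contrast, it is coNP-complete for atom-free rules with announcement-free provisos. Finally, deciding whether a proviso that may contain atoms can be met at all is N2EXPTIME-complete.
\end{abstract}

\section{Introduction}

Public Announcement Logic ($\PAL$)~\cite{plaza,DEL} describes what agents know after a true formula has been communicated to all of them. Announcing $A$ deletes the worlds in which $A$ is false, and $[A]B$ says that $B$ holds afterwards. With a single agent, the logic looks very tame. Every formula is equivalent to one of $\Sfive$, there are only finitely many inequivalent formulas over any finite set of atoms, and validity is coNP-complete~\cite{lutz}.

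Its proof theory has recently been developed through dynamic hypersequents~\cite{LP}, whose components are indexed by lists of announcements, and through the deep inference system $\OPAL$ of Lerouvillois and Stra{\ss}burger~\cite{LS}. Inferences in $\OPAL$ can take place anywhere in a formula, except inside an announcement. To reach these positions too, the authors of~\cite{LS} suggest a rule with a proviso:
\begin{equation}\label{eq:a}
  \mathsf{a}\;\frac{[A]C}{[B]C}\quad\mbox{(if $A\leftrightarrow B$ is a theorem).}
\end{equation}
This rule is admissible: it yields no new theorems. For other rules of this kind, admissibility is less obvious. Suppose, for example, that announcing $A$ always has the same effect as announcing $C$, then $A$, then $B$. Then it also has the same effect as announcing $C$ and then $A$ (Example~\ref{ex:stab}). This leads to our question: \emph{which rules with provisos can be added to $\OPAL$, and can they be recognised by an algorithm?}

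The question amounts to the admissibility problem for $\PAL$, and the closest known results are positive. Admissibility is decidable for many transitive modal logics~\cite{rybakov}. For $\Sfive$ it is coNP-complete without parameters~\cite{jer07}, and it remains decidable with parameters, where unification is coNEXPTIME-complete~\cite{jer20}. These results do not carry over to $\PAL$, since announcements cannot be eliminated in front of a metavariable. Rules without proviso correspond to the schematic validities of $\PAL$, for which Holliday, Hoshi and Icard established decidability, in a multi-agent setting, and an axiomatisation~\cite{HHI13,HHI12}. Particular rules of $\PAL$ have been studied by Wang and Cao~\cite{wangcao}, and structural rules of dynamic consequence by van Benthem~\cite{vB}. To our knowledge, the admissibility problem for $\PAL$ has not been considered.

On the negative side, Chagrov constructed a decidable modal logic whose admissibility problem is undecidable~\cite{chagrov}. The same phenomenon occurs for $\mathsf K$ with the universal modality~\cite{WZ}, and a recent note obtains it for $\mathsf K$ itself, by a reduction from a word problem to unification~\cite{pawlowski}. The last two arguments rely on nested modalities, which collapse in $\Sfive$.

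In this paper, we answer the question for single-agent $\PAL$ as follows.
\begin{enumerate}
\item The conditional equations obeyed by the composition of announcements are exactly those of the finite $\Rtr$-trivial semigroups (Corollary~\ref{cor:laws}).
\item Admissibility is $\Pi^0_1$-complete. This holds for a fixed proviso and rules that only mention the composition of two metavariables (Theorem~\ref{thm:two}). If Boolean connectives can be used as well, one metavariable suffices (Theorem~\ref{thm:one}). Neither atoms nor epistemic modalities occur in these rules.
\item For atom-free rules whose proviso contains no announcement, such as~\eqref{eq:a}, admissibility is coNP-complete (Theorem~\ref{thm:conp}).
\item Deciding whether a proviso with atoms has a provable instance, that is, unification with parameters, is N2EXPTIME-complete (Theorem~\ref{thm:unif}).
\end{enumerate}
The semigroup theory that we use is classical. The connection between $\Rtr$-triviality and decreasing maps can be found in~\cite{pin}, and the undecidability of conditional equations over finite semigroups is due to Gurevich~\cite{gurevich}. The new step is to realise these semigroups by formulas, so that their equations hold in \emph{all} models.

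Section~\ref{sec:rules} defines rules with provisos. Section~\ref{sec:semi} proves the representation theorem, from which Section~\ref{sec:undec} derives undecidability. In Section~\ref{sec:tables} we give a finite semantics for metavariables and reduce their number to one. Section~\ref{sec:complexity} contains the two complexity results.

\section{Schemas and Rules for $\PAL$}\label{sec:rules}

We use the language of~\cite{LS}, extended by \defn{metavariables} $X,Y,Z,\ldots$ The \defn{schemas} are given by
\[
 A,B::=\top\mid\bot\mid p\mid\bar p\mid X\mid\bar X\mid A\wedge B\mid A\vee B\mid\Box A\mid\Diamond A\mid[A]B\mid\pd AB
\]
where $p$ is an atom. A \defn{formula} is a schema without metavariables. The negation $\bar A$ is defined by duality, with $\overline{[A]B}=\pd A\bar B$, and $\to$ and $\leftrightarrow$ are the usual abbreviations. A \defn{substitution} $\sigma$ replaces metavariables by formulas, with $\bar X\sigma=\overline{X\sigma}$, and leaves atoms unchanged. In each argument, only finitely many metavariables are in use.

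A \defn{model} $\M$ consists of a possibly empty set of worlds, an equivalence relation $\sim$ on it, and a valuation. The modalities $\Box$ and $\Diamond$ quantify over the $\sim$-class of the current world. We write $\M_A$ for the restriction of $\M$ to the worlds that satisfy $A$, and say that these worlds \defn{survive}~$A$. Then
\[
 \M,w\Vdash\pd AB\quad\mbox{iff}\quad \M,w\Vdash A\ \mbox{ and }\ \M_A,w\Vdash B .
\]
We write $\vdash A$ if the formula $A$ is a theorem of $\PAL$, or equivalently, is true at all worlds of all models. Since formulas can be effectively translated into $\Sfive$, this is decidable, and every non-theorem fails in a finite model~\cite{DEL}.

We need only the following facts about $\OPAL$, all from~\cite{LS}. Its derivations are built from formulas by composing vertically with rule instances, and horizontally with $\wedge$, $\vee$, $\Box$, $\Diamond$, $[C]$ and $\pd C$. A proof is a derivation with premise $\top$. The premise of each rule instance validly implies its conclusion, and $A$ has a proof iff $\vdash A$.

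\begin{definition}
A \defn{rule} $\rho$ consists of three schemas: a premise $A$, a conclusion $B$, and a \defn{proviso} $P$. Its instances lead from $A\sigma$ to $B\sigma$, where $\sigma$ is any \defn{unifier} of $P$, i.e., any substitution with $\vdash P\sigma$. The rule is \defn{admissible} if every formula provable in $\OPAL+\rho$ is provable in $\OPAL$.
\end{definition}

We write $P\adm C$ if every unifier of $P$ is a unifier of $C$. This is the usual notion of admissibility for the Hilbert-style rule from $P$ to $C$.

\begin{lemma}\label{lem:adm}
A rule with premise $A$, conclusion $B$ and proviso $P$ is admissible iff $P\adm A\to B$. In particular, the set of admissible rules is in $\Pi^0_1$.
\end{lemma}

\begin{proof}
Let the rule be admissible and $\vdash P\sigma$. Take a proof of $\overline{A\sigma}\vee A\sigma$ and apply the rule to the right disjunct. This proves $(A\to B)\sigma$, which is therefore a theorem. Conversely, let $P\adm A\to B$. Then all rule instances are valid implications. Both kinds of composition preserve validity of the implication from premise to conclusion, so only theorems are provable. Finally, $P\adm C$ is a decidable condition on $\sigma$, quantified over all~$\sigma$.\qed
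\end{proof}

\section{The Semigroup of Announcements}\label{sec:semi}

Two formulas $A$ and $B$ are equivalent iff $\M_A=\M_B$ for all $\M$, and we have $(\M_A)_B=\M_{\pd AB}$. Hence the formulas modulo equivalence form a semigroup under
\[
 A\cdot B\;:=\;\pd AB ,
\]
which we call $\Ann$. For a list $\alpha=A_1\cdot\ldots\cdot A_h$ of schemas, $\pd\alpha B$ stands for $\pd{A_1}\cdots\pd{A_h}B$. We abbreviate $\pd\alpha\top\leftrightarrow\pd\beta\top$ by $\alpha\approx\beta$. For non-empty lists of formulas, $\vdash\alpha\approx\beta$ says that their products in $\Ann$ are equal.

For a semigroup $S$, let $S^1$ be $S$ with a new identity element~$1$. For $s,t\in S^1$ we write $s\le t$ if $s=tu$ for some $u\in S^1$. This is a preorder in which $1$ lies strictly above all other elements. The semigroup is \defn{$\Rtr$-trivial} if $\le$ is antisymmetric.

\begin{theorem}[Representation]\label{thm:rep}
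A finite semigroup embeds into $\Ann$ iff it is $\Rtr$-trivial.
\end{theorem}

\begin{proof}
Since $\pd AB$ implies $A$, two formulas that are below each other in $\Ann$ are equivalent. So $\Ann$ is $\Rtr$-trivial, and so are its subsemigroups.

Conversely, let $S$ be finite and $\Rtr$-trivial. Below, $r,s,t$ range over $S^1$ and $a,b$ over~$S$. Take atoms $p_s$ and let $N_s=p_s\wedge\bigwedge_{r\ne s}\bar p_r$. We want to represent $t$ by a model that has a world named $N_s$ for each $s\le t$. An arbitrary model need not have this form, so we let each world check the part of the picture that lies above it. For $s\le t$ we define, by downward induction on $s$,
\[
 E_{s,t}\;=\;N_s\;\wedge\bigwedge_{r>s,\ r\le t}\bigl(\Diamond N_r\wedge\Box(N_r\to E_{r,t})\bigr)\;\wedge\bigwedge_{r>s,\ r\not\le t}\Box\overline{N_r}\;.
\]
A world satisfies at most one of these formulas. Indeed, its valuation determines $s$, and then $t$ is the greatest element of the set consisting of $s$ and those $r>s$ for which $\Diamond N_r$ holds. Now let
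\[
 A_a\;=\;\bigvee\{E_{s,t}\mid s\le ta\},
\]
which makes sense because $ta\le t$. By the uniqueness just observed, a world satisfying $E_{s,t}$ survives $A_a$ iff $s\le ta$. We claim that
\begin{equation}\label{eq:step}
 \mbox{if}\quad\M,w\Vdash E_{s,t}\quad\mbox{and}\quad s\le ta,\quad\mbox{then}\quad\M_{A_a},w\Vdash E_{s,ta}.
\end{equation}
We use downward induction on $s$. The update does not affect $N_s$. Let $r>s$, and consider the $N_r$-worlds accessible from $w$ in $\M$.
\begin{itemize}
\item If $r\not\le t$, there are none. Then $r\not\le ta$, and $\Box\overline{N_r}$ still holds after the update.
\item If $r\le t$ and $r\not\le ta$, they all satisfy $E_{r,t}$, so none survives. Again $\Box\overline{N_r}$ holds after the update.
\item If $r\le ta$, there is at least one, and they all satisfy $E_{r,t}$. So they all survive, and by induction hypothesis they satisfy $E_{r,ta}$ afterwards.
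\end{itemize}
This proves~\eqref{eq:step}.

At a world that satisfies no $E_{s,t}$, both $\pd{A_a}A_b$ and $A_{ab}$ are false. At a world that satisfies $E_{s,t}$, by~\eqref{eq:step}, the formula $\pd{A_a}A_b$ holds iff $s\le ta$ and $s\le tab$. As $tab\le ta$, this is the case iff $A_{ab}$ holds. Thus $a\mapsto A_a$ is a homomorphism.

For injectivity, take the model with set of worlds $S^1$ and the total relation, in which $p_s$ is the only atom true at~$s$. By downward induction, each world $s$ satisfies $E_{s,1}$. So $A_a$ holds exactly on $\{s\mid s\le a\}$, and this set determines $a$.\qed
\end{proof}

\begin{definition}
A \defn{composition rule} is a rule of the form
\[
 \frac{\top}{\alpha_0\approx\beta_0}\quad\mbox{(if $(\alpha_1\approx\beta_1)\wedge\cdots\wedge(\alpha_n\approx\beta_n)$)}
\]
where all $\alpha_i,\beta_i$ are non-empty lists of metavariables. It \defn{holds} in a semigroup if every assignment of elements to the metavariables that satisfies $\alpha_i=\beta_i$ for $1\le i\le n$ also satisfies $\alpha_0=\beta_0$.
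\end{definition}

\begin{corollary}\label{cor:laws}
A composition rule is admissible iff it holds in all finite $\Rtr$-trivial semigroups.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:adm}, the rule is admissible iff it holds in $\Ann$. In that case it holds in all finite $\Rtr$-trivial semigroups, by Theorem~\ref{thm:rep}.

Otherwise, there are a unifier $\sigma$ of the proviso and a finite model $\M$ refuting $(\alpha_0\approx\beta_0)\sigma$. Let each formula $A$ act on the sets $W$ of worlds of $\M$, sending $W$ to the truth set of $A$ in the restriction of $\M$ to $W$. These maps, composed from left to right, form a finite homomorphic image of $\Ann$ in which the rule fails. Each map sends $W$ to a subset of $W$. So $s\le t$ implies $s(W)\subseteq t(W)$ for all $W$, and the image is $\Rtr$-trivial.\qed
\end{proof}

\begin{example}\label{ex:stab}
In a finite $\Rtr$-trivial semigroup, the chain $z\ge z^2\ge\cdots$ stabilises, so $z^j=z^{j+1}$ for some $j\ge1$. If $x=zxy$, then $x=z^jxy^j=z^{j+1}xy^j=zx$. Hence $X\approx Z\cdot X\cdot Y\;\adm\;X\approx Z\cdot X$.
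\end{example}

\section{Undecidability}\label{sec:undec}

We now use the stabilisation in Example~\ref{ex:stab} to detect infinite computations. The algebraic part of the argument is a variant of the undecidability results for finite semigroups in~\cite{gurevich,GL}, based on Post's encoding of Turing machines~\cite{post}. We give it in full, in the form that we need.

\begin{theorem}\label{thm:two}
There is a fixed proviso such that admissibility of composition rules in two metavariables $X,Y$ with this proviso is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
The upper bound is in Lemma~\ref{lem:adm}. For hardness, fix a deterministic Turing machine with a one-way infinite tape whose halting problem is $\Sigma^0_1$-complete. A \emph{configuration} is a word ${\triangleright}\,u\,q\,v\,{\triangleleft}$, where $q$ is a state and $u,v$ are possibly empty words of tape symbols. The machine is described by finitely many rewriting steps $\ell\to r$:
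\[
 qa\to bq',\qquad\quad cqa\to q'cb,\qquad\quad q{\triangleleft}\to q{\sqcup}{\triangleleft}\;.
\]
There is one step of the first kind for each right move, one of the second kind for each left move and tape symbol~$c$, and one of the third kind, which adds a blank, for each state. At most one step applies to a configuration, and no step shortens it. Applying a step to a configuration, forwards or backwards, gives a configuration. The machine halts iff the rewriting terminates.

Let $\Sigma$ consist of all these letters and a new letter $z$, which counts the steps. Let $R$ be the set of equations
\[
 \ell=zr\quad\mbox{for each step $\ell\to r$},\qquad\qquad zc=cz\quad\mbox{for each $c\in\Sigma$}.
\]
Enumerate $\Sigma$ as $c_1,\ldots,c_k$, and let $w\mapsto\widehat w$ be the injective homomorphism from $\Sigma^+$ to $\{X,Y\}^+$ with $\widehat{c_i}=XY^iX$. Our proviso is the conjunction of all $\widehat u\approx\widehat v$ with $u=v$ in $R$. We call this set of encoded equations $\widehat R$. For a configuration $\kappa$, let $\rho_\kappa$ be the composition rule with this proviso and conclusion $\widehat\kappa\approx\widehat{z\kappa}$. By Corollary~\ref{cor:laws}, it suffices to show that $\rho_\kappa$ holds in all finite $\Rtr$-trivial semigroups iff the run from $\kappa$ is infinite.

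\smallskip
\emph{Suppose the run $\kappa=\kappa_0,\kappa_1,\ldots$ is infinite.} The equations $R$ imply $\kappa=z^j\kappa_j$ for all~$j$. Take an assignment satisfying $\widehat R$ in a finite $\Rtr$-trivial semigroup, and choose $j$ with $\widehat z^{\,j}=\widehat z^{\,j+1}$. Then
$\widehat\kappa=\widehat z^{\,j}\,\widehat{\kappa_j}=\widehat z^{\,j+1}\,\widehat{\kappa_j}=\widehat z\,\widehat\kappa$.

\smallskip
\emph{Suppose the run ends in $\kappa_h$ after $h$ steps.} Let $\Lambda$ be the set of all $w\in\Sigma^+$ such that $w$ has some number $j\le h$ of occurrences of $z$, and erasing them gives a configuration that reaches $\kappa_h$ in exactly $h-j$ steps. These words have length at most $|\kappa_h|+h$, so $\Lambda$ is finite. We have $\kappa\in\Lambda$ and $z\kappa\notin\Lambda$, since $\kappa_h$ has no successor.

The set $\Lambda$ is closed under applying the equations of $R$ in both directions. Moving a letter $z$ changes neither $j$ nor the configuration. If $w\in\Lambda$ has a factor $\ell$, then its configuration is not $\kappa_h$, so $j<h$. Replacing $\ell$ by $zr$ increases $j$ by one and, by determinism, brings the configuration one step closer to $\kappa_h$. Replacing $zr$ by $\ell$ decreases $j$ by one and replaces the configuration by a predecessor.

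In a word $\widehat w$, the factor $XY$ occurs only at the start of the code of a letter, and no such code is a prefix of another. Hence each occurrence of $\widehat u$ in $\widehat w$ encodes an occurrence of $u$ in~$w$. So the set $\widehat\Lambda$ of codes of words in $\Lambda$ is closed under $\widehat R$. Consequently, so is the finite set $\Phi$ of non-empty factors of words in $\widehat\Lambda$.

Identify two words in $\{X,Y\}^+$ if they are equal modulo $\widehat R$ or both lie outside~$\Phi$. This is a congruence, because the complement of $\Phi$ is an ideal closed under~$\widehat R$. The quotient $S$ is finite, and all sufficiently long products in $S$ equal its zero. It is $\Rtr$-trivial: if $s=tu$ and $t=sv$ with $u,v\in S$, then $s=s(vu)^i$ for all $i$, so $s$ and $t$ are both zero. The classes of $X$ and $Y$ satisfy $\widehat R$. But $\widehat\kappa\in\widehat\Lambda\subseteq\Phi$ and $\widehat{z\kappa}\notin\widehat\Lambda$, so these two words are not identified. Thus $\rho_\kappa$ fails in~$S$.\qed
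\end{proof}

\begin{corollary}
The admissible rules of $\OPAL$ are not recursively enumerable, and no computable function of a non-admissible rule bounds the size of its smallest unsound instance.
\end{corollary}

\begin{proof}
Either would make admissibility decidable, by Lemma~\ref{lem:adm}.\qed
\end{proof}

\begin{remark}\label{rem:other}
The proof of~\eqref{eq:step} uses no property of $\sim$. In the remaining arguments so far, we used that the class of models is closed under submodels and contains the finite models with the total relation, and that its logic is decidable and has the finite model property. So Theorem~\ref{thm:rep}, Corollary~\ref{cor:laws} and Theorem~\ref{thm:two} also hold for $\PAL$ over $\mathsf K$, $\mathsf{KT}$, $\mathsf{S4}$ and multi-agent $\Sfive$, with admissibility understood as~$\adm$. In particular, all these logics admit the same composition rules.
\end{remark}

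\section{Tables and Rules with One Metavariable}\label{sec:tables}

The truth value of a metavariable can change under updates, so its interpretation must depend on the current submodel. This idea comes from the work on schematic validity~\cite{HHI13,HHI12}. For provisos, we need a version that controls all submodels at once.

\begin{definition}
Let $Q$ be a finite set of atoms. A \defn{$Q$-table} consists of a finite set~$U$, a surjection $V\colon U\to\pow Q$, and for each metavariable $X$ a map $I_X\colon\pow U\to\pow U$ with $I_X(W)\subseteq W$. For a schema $A$ with atoms in $Q$ and $W\subseteq U$, we define $\ext AW\subseteq W$ by
\[
\begin{array}{r@{\;=\;}l@{\qquad}r@{\;=\;}l}
 \ext\top W&W & \ext{A\wedge B}W&\ext AW\cap\ext BW\\[.5ex]
 \ext pW&\{u\in W\mid p\in V(u)\} & \ext{\Box A}W&W\mbox{ if }\ext AW=W,\mbox{ else }\emptyset\\[.5ex]
 \ext XW&I_X(W) & \ext{\pd AB}W&\ext B{\ext AW}
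\end{array}
\]
and by $\ext{\bar A}W=W\setminus\ext AW$ for the dual constructs. The table \defn{validates} $A$ if $\ext AW=W$ for all $W\subseteq U$.
\end{definition}

Note that $\ext AW$ depends only on the restriction of the table to $W$ and its subsets. For $Q=\emptyset$, the condition on $V$ just says that $U$ is non-empty.

\begin{lemma}\label{lem:table}
For every $Q$-table there is a substitution $\sigma$, and for every substitution $\sigma$ there is a $Q$-table, such that for all schemas $A$ with atoms in $Q$, the table validates $A$ iff\/ $\vdash A\sigma$.
\end{lemma}

\begin{proof}
Given a table, choose a finite set of atoms $Q'\supseteq Q$ and a surjection $\nu\colon\pow{Q'}\to U$ with $V(\nu(e))=e\cap Q$. This is possible for large enough $Q'$, because $V$ is onto. Let $N_u$ be a propositional formula over $Q'$ that is true exactly under the valuations in $\nu^{-1}(u)$, and let
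\[
 X\sigma\;=\;\bigvee_{W\subseteq U}\ \bigvee_{u\in I_X(W)}\Bigl(N_u\wedge\bigwedge_{v\in W}\Diamond N_v\wedge\bigwedge_{v\in U\setminus W}\Box\overline{N_v}\Bigr).
\]
For a world $w$ of a model $\M$, let its \emph{name} $\nu(w)$ be the unique $u$ with $\M,w\Vdash N_u$, and let $W(w)=\{\nu(w')\mid w'\sim w\}$. We show by induction on $A$ that
\begin{equation}\label{eq:table}
 \M,w\Vdash A\sigma\quad\mbox{iff}\quad\nu(w)\in\ext A{W(w)} .
\end{equation}
For atoms and metavariables this holds by construction, and the Boolean cases are clear. For $\Box B$, the worlds $w'\sim w$ satisfy $W(w')=W(w)$, and their names exhaust this set. For $\pd BC$, the induction hypothesis says that $w'\sim w$ survives $B\sigma$ iff $\nu(w')\in\ext B{W(w)}$. If $w$ does not survive, both sides of~\eqref{eq:table} are false. If it does, the set of names in its new class is $\ext B{W(w)}$, and we apply the induction hypothesis to~$C$. The dual cases follow by negation. Every pair $(u,W)$ with $u\in W\subseteq U$ occurs as $(\nu(w),W(w))$ in some model, so the first claim follows.

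Given $\sigma$, let $Q'$ consist of $Q$ and the atoms used by $\sigma$. Put $U=\pow{Q'}$ and $V(e)=e\cap Q$. For $W\subseteq U$, let $\M^W$ be the model with set of worlds $W$ and the total relation, in which each world is its own valuation. Let $I_X(W)$ be the truth set of $X\sigma$ in $\M^W$. By induction, $\ext AW$ is the truth set of $A\sigma$ in $\M^W$. It remains to see that a formula over $Q'$ is valid if it holds throughout all $\M^W$. This follows from~\eqref{eq:table}, applied to formulas and to the $Q'$-table on $\pow{Q'}$ in which $V$ and $\nu$ are the identity.\qed
\end{proof}

A single metavariable $Z$ can play the roles of both $X$ and $Y$. Let $Z_0=Z$ and $Z_{i+1}=\pd{\bar Z}Z_i$, and define
\[
 H_1\;=\;Z_3\to\pd{\overline{Z_1}}Z\qquad\mbox{and}\qquad H_2\;=\;Z_3\to\pd{\overline{Z_2}}Z .
\]

\begin{lemma}\label{lem:one}
A composition rule in $X,Y$ is admissible iff the rule obtained by replacing $X$ with $H_1$ and $Y$ with $H_2$ is admissible.
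\end{lemma}

\begin{proof}
Every instance of the second rule is an instance of the first, which gives one direction. Suppose that the first rule is not admissible. By Lemmas~\ref{lem:adm} and~\ref{lem:table}, some $\emptyset$-table $(U,I_X,I_Y)$ validates its proviso but not its conclusion. Add three new elements $0,1,2$ to $U$. For $W\subseteq U$ and $J\subseteq\{0,1,2\}$, define
\[
 I_Z(W\cup J)=\begin{cases}
  \{\min J\}&\mbox{if $J$ is $\{0,1,2\}$, $\{1,2\}$ or $\{2\}$},\\
  I_X(W)\cup J&\mbox{if $J=\{0,2\}$},\\
  I_Y(W)\cup J&\mbox{if $J=\{0,1\}$},\\
  W\cup J&\mbox{if $J$ is $\{0\}$, $\{1\}$ or $\emptyset$.}
 \end{cases}
\]
With $f(D)=D\setminus I_Z(D)$, we have $\ext{Z_i}D=I_Z(f^i(D))$. At $D=W\cup\{0,1,2\}$, the schemas $Z_1$, $Z_2$, $Z_3$ therefore denote $\{1\}$, $\{2\}$, $W$, respectively. So
\[
 \ext{H_1}D=I_X(W)\cup\{0,1,2\}\qquad\mbox{and}\qquad\ext{H_2}D=I_Y(W)\cup\{0,1,2\}.
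\]
If $D$ lacks one of $0,1,2$, inspection of the definition gives $f^3(D)=\emptyset$. Then $\ext{Z_3}D=\emptyset$ and $\ext{H_1}D=\ext{H_2}D=D$.

Thus a list of $H_1$'s and $H_2$'s acts on the sets containing $0,1,2$ like the corresponding list of $X$'s and $Y$'s, and it fixes all other sets. Hence the new table validates the translation of $\alpha\approx\beta$ iff the old one validates $\alpha\approx\beta$. By Lemmas~\ref{lem:adm} and~\ref{lem:table}, the second rule is not admissible.\qed
\end{proof}

\begin{theorem}\label{thm:one}
Admissibility in $\OPAL$ is $\Pi^0_1$-complete, even for a fixed proviso and for rules that contain one metavariable, no atoms, and neither $\Box$ nor $\Diamond$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:two} with Lemma~\ref{lem:one}.\qed
\end{proof}

\section{Complexity of Two Decidable Cases}\label{sec:complexity}

For atom-free rules, undecidability requires announcements in the proviso. They do no harm in the premise or the conclusion.

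\begin{theorem}\label{thm:conp}
For rules without atoms whose proviso contains no announcement modality, admissibility is \textup{coNP}-complete.
\end{theorem}

\begin{proof}
For a propositional schema $C$ we have $\top\adm C$ iff $C$ is a tautology, which gives hardness. For the upper bound, let $P$ be announcement-free and let $n$ be the total size of $P$ and~$C$. The computation of $\ext CW$ evaluates each occurrence of a subschema of $C$ at one set. We call these at most $n$ sets \emph{visited}. We claim that $P\adm C$ fails iff
\begin{enumerate}
\item[(i)] some one-element table validates $P$, and
\item[(ii)] there is a table on a set $U'$ of size $O(n^4)$ with $\ext C{U'}\ne U'$, such that $\ext PW=W$ for every set $W$ visited in computing $\ext C{U'}$.
\end{enumerate}
Since $P$ is announcement-free, $\ext PW$ depends only on $W$ and the values $I_X(W)$. So in (ii) it suffices to guess the values at the visited sets, and both conditions are in NP.

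Assume (i) and (ii). At every unvisited set $W$ of the second table, redefine $I_X(W)$ to be $W$ if $X$ is true in the one-element table, and $\emptyset$ otherwise. Each subschema of $P$ then denotes $W$ or $\emptyset$ in the same way, so $\ext PW=W$. The resulting table validates $P$ but not $C$, and Lemma~\ref{lem:table} applies.

Conversely, take a table that validates $P$, and a set $W_0$ with $\ext C{W_0}\neq W_0$. Restricting the table to one element gives~(i). Let $\mathcal F$ consist of $\emptyset$, the sets $W$ visited from $W_0$, and the sets $\ext BW$ for these $W$ and all subschemas $B$ of $P$ and~$C$. It has $O(n^2)$ members. Form $U'\subseteq W_0$ by choosing an element from each non-empty difference of two members of $\mathcal F$. Intersection with $U'$ is injective on $\mathcal F$. We can therefore set $I'_X(W\cap U')=I_X(W)\cap U'$ for visited $W$, and choose the other values arbitrarily. By induction, the new extension of $B$ at $W\cap U'$ is $\ext BW\cap U'$, whenever $B$ is evaluated at $W$ as part of $C$, or $B$ is a subschema of $P$ and $W$ is visited. The cases of $\Box$ and $\Diamond$ use the injectivity on~$\mathcal F$. This gives~(ii).\qed
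\end{proof}

For arbitrary provisos, one can still decide whether a rule has any instance. This is as hard as a search through all tables. The lower bound arranges the doubly exponentially many subsets of a model into a grid. An announcement cannot add worlds, so we number the subsets by a Gray code, in which one of any two consecutive sets contains the other.

\begin{theorem}\label{thm:unif}
Deciding whether a schema, possibly containing atoms, has a unifier is \textup{N2EXPTIME}-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Q$ be the set of atoms of $P$. By Lemma~\ref{lem:table}, $P$ has a unifier iff some $Q$-table validates it. We can restrict such a table to a subset on which $V$ is bijective. It then has $2^{|Q|}$ elements, and can be guessed and checked in doubly exponential time.

\smallskip
\emph{The tiling problem.} The following problem is N2EXPTIME-complete~\cite[Theorem~3]{tiling}. We are given $n\ge1$ in unary, a finite set $D$ of square tiles with coloured edges, and $d_0\in D$. Let $m=2^n$. We ask whether $\{0,\ldots,2^m-1\}^2$ can be tiled with $d_0$ at $(0,0)$, so that adjacent tiles agree on their common edge and all outer edges are white.

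For $k\in\{1,2\}$, let $\lo_k(d)$ and $\hi_k(d)$ be the colours of the edges of $d$ that face lower and higher values of the $k$-th coordinate. For $b\in\{0,1\}$, a \emph{$(k,b)$-edge} is an unordered pair of positions $\{x,x'\}$, where $x'$ arises from $x$ by adding $1$ to $x_k$, and $x_k\equiv b\pmod 2$.

To make the matching conditions symmetric, we use \emph{marked tiles} $t=(d,\pi_1,\pi_2)$ in $D\times\{0,1\}^2$. Two marked tiles are \emph{$(k,b)$-compatible} if, in one of their two orders, they are $(d,\pi_1,\pi_2)$ and $(d',\pi_1',\pi_2')$ with
\[
 \pi_k=b,\qquad\pi'_k=1-b,\qquad\pi_{3-k}=\pi'_{3-k},\qquad\hi_k(d)=\lo_k(d').
\]
A \emph{marked tiling} has $(d_0,0,0)$ at $(0,0)$, white outer edges, and $(k,b)$-compatible tiles on every $(k,b)$-edge. Marking a tiling with the parities of the coordinates gives a marked tiling. Conversely, in a marked tiling the marks at $x$ are the parities of $x_1$ and $x_2$, by induction on $x_1+x_2$. So each compatibility holds in the intended order, and erasing the marks gives a tiling.

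\smallskip
\emph{Positions.} For $y<2^m$, let $g(y)$ be the set of places of the $1$-bits in the bitwise exclusive or of $y$ and $\lfloor y/2\rfloor$. This is the reflected Gray code (see~\cite[Sect.~7.2.1.1]{knuth}). It is a bijection onto the subsets of $\{0,\ldots,m-1\}$, with $g(0)=\emptyset$ and $g(2^m-1)=\{m-1\}$. If $y<2^m-1$ ends in exactly $j$ ones, then $g(y)$ and $g(y+1)$ differ exactly in the element~$j$. For even $y$ we have $j=0$. For odd $y$, both sets have minimum $j-1$.

We use atoms $p_0,\ldots,p_{n-1},q_1,q_2$, and put $O=\bar q_1\wedge\bar q_2$ and $G_k=q_k\wedge\bar q_{3-k}$. The \emph{index} of a world is the number below $m$ whose $i$-th bit is the value of~$p_i$. The \emph{position} of a world is the pair $x$ such that $g(x_k)$ is the set of indices of the $G_k$-worlds in its class. Define
\[
 L_{k,n}=G_k,\qquad L_{k,i}=\pd{L_{k,i+1}}(\bar p_i\vee\Box p_i),\qquad B_{k,i}=\Diamond(L_{k,0}\wedge p_i)\qquad(i<n).
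\]
By downward induction, $L_{k,i}$ holds at those $G_k$-worlds whose bits $n-1,\ldots,i$ are lexicographically least among the $G_k$-worlds of their class. So if there is such a world, the $B_{k,i}$ give the bits of the least index. Therefore
\begin{align*}
 F_{k,0}&=G_k\wedge\bigwedge_{i<n}\bar p_i\qquad\mbox{and}\\
 F_{k,1}&=G_k\wedge\bigvee_{j<n}\Bigl(\overline{B_{k,j}}\wedge p_j\wedge\bigwedge_{i<j}(B_{k,i}\wedge\bar p_i)\wedge\bigwedge_{j<i<n}(B_{k,i}\leftrightarrow p_i)\Bigr)
\end{align*}
hold exactly at the $G_k$-worlds of index $0$ and of index $\min g(x_k)+1$, respectively. These formulas have size $O(n^3)$, and they have two properties.
\begin{enumerate}
\item[(a)] If an $O$-world at position $x$ satisfies $\Diamond F_{k,b}$, then it survives $\overline{F_{k,b}}$, and its new position forms a $(k,b)$-edge with $x$.
\item[(b)] Every $(k,b)$-edge has an end $x$ such that each $O$-world at position $x$ satisfies $\Diamond F_{k,b}$ and is moved to the other end by announcing $\overline{F_{k,b}}$.
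\end{enumerate}
For (b), take the end with the larger set $g(x_k)$. For (a), note that $x$ lies on a $(k,b)$-edge. This is always so for $b=0$. For $b=1$, the set $g(x_k)$ has at least two elements, so $x_k\notin\{0,2^m-1\}$. The code at the other end of this edge differs from $g(x_k)$ exactly in the index that the announcement removes.

\smallskip
\emph{The reduction.} Take a metavariable $X_t$ for each marked tile $t$. Let $P=O\to P'$, where $P'$ is the conjunction of a propositional schema saying that exactly one $X_t$ holds and, for all $k$, $b$ and $t$, of
\begin{align*}
 \Box\overline{G_1}\wedge\Box\overline{G_2}&\;\to\;X_{(d_0,0,0)}\\
 \Box\overline{G_k}&\;\to\;\textstyle\bigvee\{X_{t'}\mid\lo_k(t')\mbox{ is white}\}\\
 \textstyle\Diamond G_k\wedge\Box(G_k\to\bigwedge_{i<n}p_i)&\;\to\;\textstyle\bigvee\{X_{t'}\mid\hi_k(t')\mbox{ is white}\}\\
 X_t\wedge\Diamond F_{k,b}&\;\to\;\textstyle\pd{\overline{F_{k,b}}}\bigvee\{X_{t'}\mid t,t'\mbox{ are $(k,b)$-compatible}\}.
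\end{align*}
The first three antecedents say that $x=(0,0)$, that $x_k=0$, and that $x_k=2^m-1$. The schema $P$ can be computed in polynomial time.

Let $\theta$ be a marked tiling. Having position $x$ is expressed by the formula that says, for each $k$ and each index, whether the class contains a $G_k$-world of that index. Let $X_t\sigma$ be the disjunction of these formulas over all $x$ with $\theta(x)=t$. Then $P\sigma$ is valid, where the last implication holds by~(a).

Conversely, let $\sigma$ be a unifier of $P$. Let $\M^x$ be the model with the total relation that has one $O$-world $w$, of index~$0$, and for each $k$ one $G_k$-world for every index in $g(x_k)$. All further atoms are false. Let $\theta(x)$ be the unique $t$ with $\M^x,w\Vdash X_t\sigma$. The first three implications give the corner and border conditions. If $\{x,x'\}$ is a $(k,b)$-edge and $x$ is the end given by~(b), then announcing $\overline{F_{k,b}}$ turns $\M^x$ into $\M^{x'}$. By the last implication, $\theta(x)$ and $\theta(x')$ are $(k,b)$-compatible. So $\theta$ is a marked tiling.\qed
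\end{proof}

\section{Conclusion}

Single-agent $\PAL$ and $\Sfive$ express the same properties, and their validity problems have the same complexity. We have shown that their rules behave very differently. Announcements raise unification with parameters from coNEXPTIME to N2EXPTIME, and they make admissibility undecidable. In particular, no effective calculus derives exactly the admissible rules of $\OPAL$. We close with three questions.

\topic{Restricted provisos} The proviso of Theorem~\ref{thm:two} encodes a Turing machine. Provisos that arise in practice are simpler: they may say that two announcements commute, or that a formula remains true after it is announced. Is admissibility decidable, for arbitrary conclusions, if the proviso is a conjunction of schemas of the forms $X\cdot Y\approx Y\cdot X$ and $[X]X$?

\topic{Complete sets of unifiers} Theorem~\ref{thm:unif} only concerns the existence of a unifier. If unifiers may themselves contain metavariables, one can compare them by generality. Which provisos have a most general unifier?

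\topic{Other updates} Announcements form an $\Rtr$-trivial semigroup because they only delete worlds, and by Remark~\ref{rem:other} their composition rules are the same over several base logics. Action models can also copy worlds. Which finite semigroups do they realise?

\end{document}
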